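\documentclass[review]{elsarticle}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Periodic Riccati equations with unbounded control operators: the sharp time regularity for optimal feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider periodic linear quadratic problems in Hilbert spaces, with an admissible (possibly unbounded) control operator, a bounded observation and a coercive control weight. Let $\omega$ be a concave modulus of continuity of the data under time shifts, in operator norm. If
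$\int_0^1\omega(h)^2\log(1/h)\,dh/h<\infty$,
we prove that the differential Riccati equation, in integrated form, has a unique solution and that the optimal control is a well-posed state feedback. The same holds for the periodic Riccati equation under stabilizability and detectability. The condition is sharp: whenever the integral diverges, we construct a problem of regularity $\omega$, for a transport equation with boundary control, in which the periodic Riccati equation has no solution and no well-posed feedback is optimal. For stabilizable and detectable systems, the exponential periodic turnpike property holds on both sides of the threshold. The proofs rest on a sharp theorem on causal factorization of positive operators.
\end{abstract}

\end{frontmatter}

\tableofcontents

\section{Introduction}

The Riccati equation turns a linear quadratic (LQ) optimal control problem into a feedback law, and it governs the behavior of optimal trajectories in large time. For periodic systems in Hilbert spaces with a bounded control operator, its theory goes back to Da Prato and Ichikawa \cite{D,PI}. In \cite{TZZ}, Tr\'elat, Zeng and Zhang used this theory to obtain the exponential periodic turnpike property (see also \cite{YZZ}). Their weights need only be continuous in time. In \cite[Section 5.2]{TZZ}, they ask whether an extension to unbounded control operators, as needed for boundary control, is possible in the periodic case. They single out the missing Riccati theory as the obstacle.

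Two kinds of results are available for unbounded control operators. The first kind relies on smoothing, either of the dynamics, as for nonautonomous parabolic systems \cite{AFT}, or of the observation, as for hyperbolic systems in \cite{DLT} (see also \cite{LT}). The second kind relies on time invariance. For autonomous well-posed systems with a coercive cost on an infinite horizon, Staffans \cite{S1,S2} and Weiss and Weiss \cite{WW} obtained the optimal feedback by spectral factorization. The classical algebraic Riccati equation may then be false \cite{WZ}, and it is replaced by an integral Riccati equation \cite{M}. In the autonomous case, turnpike estimates can also be proved without Riccati equations \cite{GSS,NT}. A periodic hyperbolic system with boundary control has neither smoothing nor time invariance.

We determine here exactly how much time regularity is needed for a Riccati theory that covers all admissible control operators. We keep the observation bounded and the control weight coercive. If $\omega$ is a modulus of continuity of the data under time shifts, in operator norm, the condition is
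\begin{equation}\label{D}
\int_0^1\omega(h)^2\,\log\frac1h\;\frac{dh}{h}<\infty .
\end{equation}
Under \eqref{D}, the integrated Riccati equation is uniquely solvable on every finite horizon, and so is the periodic one if the system is stabilizable and detectable. The optimal loop is well posed (Theorem~\ref{thm1}). For every concave modulus violating \eqref{D}, the periodic theory fails for some problem of regularity $\omega$ (Theorem~\ref{thm2}). In that problem the price of any deviation from the optimal control is paid on a set of times of Lebesgue measure zero. This excludes every version of the Riccati equation that can be integrated along trajectories. The turnpike property is insensitive to the threshold (Theorem~\ref{thm3}).

We reduce the problem to writing a positive invertible operator $W$ on $L^2(\R;U)$ as $X^*X$, with $X$ and $X^{-1}$ causal. This is classical if $W$ commutes with translations, or if $W-I$ is sufficiently compact \cite{GK}. Larson \cite{La} proved that it is impossible in general, and Davidson's similarity theorem \cite{Da} shows that the measure class of a nest can change under a similarity. Bessonov \cite{B} proved triangular factorization for scalar Wiener--Hopf operators. We show that \eqref{D} is the exact condition on the continuity of $W$ under translations that guarantees factorization (Propositions~\ref{fact} and~\ref{sing}). Sufficiency combines the logarithmic bound for triangular truncation \cite{KP}, an argument with Hellinger distances in the spirit of Kakutani's theorem (see \cite{JS}), and a computation of spectral multiplicity. Sharpness comes from an explicit product of almost unitary causal operators that acts like a Riesz product \cite{Z}.

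Section~\ref{main} contains the setting, the statements and two examples. Section~\ref{aux} collects properties of the value operators and proves the two results on factorization. The theorems are proved in Section~\ref{proofs}, and Section~\ref{comments} describes what remains open.

\section{Main results}\label{main}

\subsection{Formulation of the LQ problem}

Let $H$ and $U\ne\{0\}$ be real separable Hilbert spaces, and let $\Sigma^+(H)$ be the set of bounded nonnegative self-adjoint operators on $H$. The letter $c$ denotes positive constants that may change from line to line. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. In particular $\omega(h)/h$ is nonincreasing, and $h\le c\,\omega(h)$ on $[0,1]$.

We describe the control system through its solutions, as in \cite{Sch}.

\begin{definition}
A \emph{$\theta$-periodic well-posed control system} assigns to $s\in\R$, $x\in H$ and $u\in L^2_{\rm loc}([s,\infty);U)$ a function $y(\cdot\,;s,x,u)\in C([s,\infty);H)$, linear in $(x,u)$ and equal to $x$ at time $s$, such that, for $s\le r\le t$,
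\begin{gather}
y(t;s,x,u)=y\big(t;r,y(r;s,x,u),u\big)=y\big(t+\theta;s+\theta,x,u(\cdot-\theta)\big),\notag\\
\|y(t;s,x,u)\|\le M\big(\|x\|+\|u\|_{L^2(s,t)}\big)\quad\text{if }t\le s+\theta.\label{wp}
\end{gather}
A \emph{trajectory} on an interval is a pair $(y,u)$ with $y(t)=y(t;s,y(s),u)$ for all $s\le t$ in that interval.
\end{definition}

We fix such a system and $\theta$-periodic weights $C(t)\in L(H)$ and $Q(t)\in\Sigma^+(U)$, with $Q(t)\ge\varepsilon I$ for some $\varepsilon>0$. We always assume the following, for some modulus $\omega$.

\medskip\noindent
$(H_\omega)$ \emph{For $s\le t\le s+\theta$, $0\le h\le1$ and all $x,u$,}
\begin{gather*}
\|C(t+h)-C(t)\|+\|Q(t+h)-Q(t)\|\le M\omega(h),\\
\big\|y\big(t+h;s+h,x,u(\cdot-h)\big)-y(t;s,x,u)\big\|\le M\omega(h)\big(\|x\|+\|u\|_{L^2(s,t)}\big).
\end{gather*}

\begin{remark}\label{model}
The main example is
\[
\dot y=\big(A+A_1(t)\big)y+B\,b(t)u .
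\]
Here $A$ generates a $C_0$ semigroup on $H$, and $B\in L(U,D(A^*)')$ is any admissible control operator, that is, $u\mapsto\int_0^1e^{(1-r)A}Bu(r)\,dr$ is bounded from $L^2(0,1;U)$ to $H$. The operators $A_1(t)\in L(H)$ and $b(t)\in L(U)$ are periodic. By Gronwall's lemma, $(H_\omega)$ holds as soon as $A_1$, $b$, $C$ and $Q$ have modulus of continuity $O(\omega)$ in operator norm.
\end{remark}

Along a trajectory, and for $T\in(-\infty,\infty]$, we set
\[
\ell^T(t)=\one_{t<T}\|C(t)y(t)\|^2+\la Q(t)u(t),u(t)\ra,\qquad \ell=\ell^\infty .
\]

\begin{definition}
The system is \emph{stabilizable} if every $x\in H$ is the initial state of a trajectory on $[0,\infty)$ with $\int_0^\infty\ell<\infty$. It is \emph{detectable} if there is $c$ such that
$\int_s^t\|y\|^2\le c\big(\|y(s)\|^2+\int_s^t\ell\big)$
for all $s\le t$ and all trajectories on $[s,t]$.
\end{definition}

For a bounded control operator, these properties follow from the existence of a stabilizing periodic feedback and of a stabilizing periodic output injection, as assumed in \cite{TZZ}. The \emph{value operators} $P^T(s)\in\Sigma^+(H)$ are defined by
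\begin{equation}\label{value}
\la P^T(s)x,x\ra=\min\Big\{\int_s^\infty\ell^T\,dt:\ y(s)=x\Big\}.
\end{equation}
We consider $T=\infty$ only for stabilizable and detectable systems, and we write $P_\theta=P^\infty$. This operator function is $\theta$-periodic. The minimizers in \eqref{value} and their restrictions are called \emph{optimal} trajectories.

\subsection{The Riccati equation and the regularity threshold}

Since $B^*P(t)$ need not make sense, we use the time-dependent versions of the admissible feedbacks and of the integral Riccati equation of \cite{S1,S2,M}.

\begin{definition}\label{defric}
An \emph{admissible feedback} on an interval $\mathcal J$ attaches to each trajectory on each $[s,t]\subset\mathcal J$ a signal $\zeta\in L^2(s,t;U)$, depending linearly and continuously on $(y(s),u)$, in such a way that:
\begin{itemize}
\item[(a)] the signal of a restriction of the trajectory is the restriction of $\zeta$;
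\item[(b)] for all $x\in H$ and $v\in L^2(s,t;U)$, exactly one trajectory on $[s,t]$ satisfies $y(s)=x$ and $\zeta=v$.
\end{itemize}
Its \emph{closed-loop trajectories} are those with $\zeta=0$. A bounded function $P:\mathcal J\to\Sigma^+(H)$ \emph{solves the Riccati equation} on $\mathcal J$ if there is an admissible feedback such that, along all trajectories on all $[s,t]\subset\mathcal J$,
\begin{equation}\label{ric}
\la P(t)y(t),y(t)\ra-\la P(s)y(s),y(s)\ra+\int_s^t\ell\,dr=\int_s^t\|\zeta\|^2dr .
\end{equation}
\end{definition}

Condition (a) says that the feedback is causal and remembers the past only through the state. Condition (b) says that the loop can be closed, even in the presence of a disturbance $v$. For $\dot y=A(t)y+B(t)u$ with $B(t)$ bounded, one takes $\zeta=Q^{1/2}(u+Q^{-1}B^*Py)$, and \eqref{ric} is the integrated form of
\[
\dot P+A^*P+PA-PBQ^{-1}B^*P+C^*C=0 .
\]

\begin{theorem}\label{thm1}
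Assume $(H_\omega)$ with a modulus satisfying \eqref{D}.
\begin{itemize}
\item[(i)] For every finite $T>0$, $P^T$ is the unique solution of the Riccati equation on $[0,T]$ with $P(T)=0$.
\item[(ii)] If the system is stabilizable and detectable, then $P_\theta$ is the unique solution of the Riccati equation on $\R$, and the feedback can be chosen $\theta$-periodic.
\end{itemize}
In both cases, the closed-loop trajectories are exactly the optimal ones.
\end{theorem}

For any modulus, the left-hand side of \eqref{ric}, with $P=P^T$ and with $\ell^T$ in place of $\ell$, is the mass of $[s,t]$ for a nonnegative measure $\nu$ without atoms (Lemma~\ref{val}). We call $\nu$ the \emph{dissipation measure} of the trajectory. It records when the loss of optimality is incurred.

\begin{theorem}\label{thm2}
Let $\omega$ be a modulus for which \eqref{D} fails. Take $H=L^2(0,1)$, $U=\R$, $Q=1$, $\theta=2\pi$, and the system
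\begin{equation}\label{transport}
\partial_ty+\partial_\xi y=0\quad(0<\xi<1),\qquad y(t,0)=u(t).
\end{equation}
There is a periodic observation $C(t)\in\Sigma^+(H)$, with $C(t)\ge\frac12I$, such that $(H_\omega)$ holds, the system is stabilizable and detectable, and, for the infinite horizon problem:
\begin{itemize}
\item[(i)] the dissipation measure of every trajectory is singular with respect to Lebesgue measure;
\item[(ii)] on no interval of positive length are the optimal trajectories the closed-loop trajectories of an admissible feedback;
\item[(iii)] the Riccati equation has no solution on $\R$.
\end{itemize}
\end{theorem}

\begin{remark}
H\"older moduli satisfy \eqref{D}. So do all Dini moduli, since $\omega(h)\log(1/h)\le\int_0^1\omega(r)\,dr/r$. If $\omega(h)=(\log(1/h))^{-p}$ near $0$, then Theorem~\ref{thm1} applies for $p>1$ and Theorem~\ref{thm2} for $0<p\le1$.
\end{remark}

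To complete the answer to the question of \cite{TZZ}, let $y_d\in C(\R;H)$ be $\theta$-periodic, and consider the running cost $\|C(y-y_d)\|^2+\la Qu,u\ra$. Let $(y^T,u^T)$ minimize its integral over $[0,T]$ with $y(0)=y_0$. Let $(Per)_\theta$ be the problem of minimizing its integral over $[0,\theta]$ with $y(0)=y(\theta)$. The next statement uses only standard dynamic programming arguments.

\begin{theorem}\label{thm3}
Assume stabilizability, detectability and $(H_\omega)$ for an arbitrary modulus. Then $(Per)_\theta$ has a unique solution $(y_\theta,u_\theta)$, which we extend periodically. There are $c,\rho>0$, with $c$ depending on $y_0$ and $y_d$, such that for $0\le t\le T<\infty$,
\begin{gather}
\|P^T(t)-P_\theta(t)\|\le c\,e^{-2\rho(T-t)},\label{Pconv}\\
\|y^T(t)-y_\theta(t)\|+\|u^T-u_\theta\|_{L^2(t,\min(t+1,T))}\le c\big(e^{-\rho t}+e^{-\rho(T-t)/2}\big).\label{turnpike}
\end{gather}
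\end{theorem}

\subsection{Examples}

Let $\Omega\subset\R^n$ be a smooth bounded domain, $U=L^2(\partial\Omega)$, $C=I$ and $Q=I$. Detectability is then automatic. The coefficients below are periodic functions of $t$ with values in $L^\infty(\Omega)$, with a modulus of continuity satisfying \eqref{D}.

\subsubsection{Periodic heat equation with Neumann control}
Let $H=L^2(\Omega)$, and consider
\[
\partial_ty=\operatorname{div}\big(\sigma(t,x)\nabla y\big)-a(t,x)y\ \text{ in }\Omega,\qquad \sigma\nabla y\cdot n=u\ \text{ on }\partial\Omega,
\]
with $\sigma$ uniformly elliptic. The energy estimate gives \eqref{wp}. Applied to the difference of two solutions, it gives $(H_\omega)$. Hence Theorem~\ref{thm1}(i) applies. Theorems~\ref{thm1}(ii) and~\ref{thm3} apply whenever the system is stabilizable, for instance if $a$ has a positive lower bound.

\subsubsection{Periodic wave equation with Dirichlet control}
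Let $H=L^2(\Omega)\times H^{-1}(\Omega)$, and consider
\[
\partial_{tt}y=\Delta y-a(t,x)y\ \text{ in }\Omega,\qquad y=u\ \text{ on }\partial\Omega .
\]
The control operator is admissible \cite{LT}, so Remark~\ref{model} applies. The system is exactly controllable in large time \cite{Zh}, hence stabilizable. Theorems~\ref{thm1} and~\ref{thm3} give a well-posed periodic optimal feedback and the turnpike property, although neither the dynamics nor the observation is smoothing.

\section{Auxiliary results}\label{aux}

\subsection{Properties of the value operators}

\begin{lemma}\label{val}
\begin{itemize}
\item[(i)] Problem \eqref{value} has a unique minimizer $(y^T_{s,x},u^T_{s,x})$, linear in $x$, and $P^T(s)$ is a bounded operator.
\item[(ii)] For a stabilizable and detectable system, $P_\theta$ is bounded on $\R$, \eqref{Pconv} holds for all real $t\le T$, and
\begin{equation}\label{decay}
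\|y^T_{s,x}(t)\|\le c\,e^{-\rho(t-s)}\|x\|\qquad(s\le t\le T\le\infty).
\end{equation}
\item[(iii)] For $0\le h\le1$, $\|P^T(t+h)-P^T(t)\|\le c\,\omega(h)$. This is uniform in $t\in\R$ if $T=\infty$, and uniform for $t$ bounded below if $T<\infty$ is fixed.
\item[(iv)] The dissipation measure $\nu$ is well defined, and $\nu([s,t])=0$ if and only if the trajectory is optimal on $[s,t]$. Adding a trajectory that is optimal on $[s,t]$ does not change $\nu([s,t])$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The trajectories of finite cost on $[s,\infty)$, with the norm $(\|y(s)\|^2+\int\ell^T)^{1/2}$, form a Hilbert space. The map $(y,u)\mapsto y(s)$ is onto $H$. The open mapping theorem and orthogonal projection give the claim. By concatenation, the tail of an optimal trajectory is optimal. Moreover, the expression defining $\nu([s,t])$ is nonnegative, and it vanishes exactly when the trajectory coincides on $[s,t]$ with the optimal one issued from $(s,y(s))$.

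(ii) Using the zero control up to the next multiple of $\theta$, we see that $P_\theta$ is bounded on $\R$. Clearly $P^T\le P_\theta$. Thus an optimal trajectory satisfies $\int_r^T\ell\le c\|y(r)\|^2$ at each time $r$. Detectability gives $\int_r^T\|y\|^2\le c\|y(r)\|^2$. Averaging \eqref{wp} over the initial time then gives $\|y(t)\|\le c\|y(r)\|$ for $r\le t\le T$. Hence
\[
(t-r)\|y(t)\|^2\le c\int_r^t\|y\|^2\le c\|y(r)\|^2 .
\]
So the norm is halved in a fixed time, which proves \eqref{decay}. The estimate \eqref{Pconv} follows from
\[
0\le\la(P_\theta(t)-P^T(t))x,x\ra\le\la P_\theta(T)y^T_{t,x}(T),y^T_{t,x}(T)\ra .
\]

(iii) Let $T<\infty$. By $(H_\omega)$, the costs of $(x,u)$ at time $t$ and of $(x,u(\cdot-h))$ at time $t+h$ differ by at most $c\,\omega(h)(\|x\|^2+\|u\|_{L^2}^2)$. The mismatch of the horizons contributes only $O(h)$ here, because $C$ is bounded. Optimal controls have norm at most $c\|x\|$, and the claim follows.

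Let $T=\infty$, let $(y,u)$ be optimal from $(t+h,x)$, and set $t_k=t+h+k\theta$ and $x_k=y(t_k)$. Apply $\nu\ge0$ to the trajectory on $[t_k-h,t_{k+1}-h]$ with initial state $x_k$ and control $u(\cdot+h)$. By $(H_\omega)$ and periodicity,
\[
\la P_\theta(t)x_k,x_k\ra-\la P_\theta(t)x_{k+1},x_{k+1}\ra\le\int_{t_k}^{t_{k+1}}\ell+c\,\omega(h)\big(\|x_k\|^2+\|u\|^2_{L^2(t_k,t_{k+1})}\big).
\]
Summing over $k\ge0$ and using \eqref{decay}, we get $P_\theta(t)\le P_\theta(t+h)+c\,\omega(h)I$. The roles of $t$ and $t+h$ can be exchanged.

(iv) The expression $\nu([s,t])$ is nonnegative and additive, and it is continuous in $(s,t)$ by (iii). So it defines a measure without atoms. For fixed $[s,t]$ it is a nonnegative quadratic form of the trajectory, and such a form is unchanged by adding one of its null vectors.
\end{proof}

\subsection{Causal factorization}

Let $\mathcal U=L^2(\R;U)$ and $H^1=H^1(\R;U)$. We write $S_hw=w(\cdot+h)$, and $Y_h=S_hYS_{-h}$ for the translate of an operator $Y$ on $\mathcal U$. Let
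\[
\mathcal N_t=\{w\in\mathcal U:\ w=0\text{ on }(-\infty,t)\}.
\]
An operator is \emph{causal} if it leaves every $\mathcal N_t$ invariant.

\begin{proposition}\label{fact}
Let $W$ be self-adjoint on $\mathcal U$, with $\alpha I\le W\le\beta I$ and $\alpha>0$. Assume that $\|W_h-W\|\le\omega(|h|)$ for $|h|\le1$, where the modulus $\omega$ satisfies \eqref{D}. Then $W=X^*X$, where $X$ is bounded and invertible on $\mathcal U$, and both $X$ and $X^{-1}$ are causal. If $W_\theta=W$, one can take $X_\theta=X$.
\end{proposition}

Give $\mathcal U$ the inner product $\la w,v\ra_W=\la Ww,v\ra$. Let $E_t$ be the $W$-orthogonal projection with kernel $\mathcal N_t$. These projections increase from $0$ to $I$ and are strongly continuous in $t$. They define a spectral measure $E$ on $\R$, and we put $\mu^W_w(J)=\|E(J)w\|_W^2$. The distribution function of $\mu_w^W$ is
\begin{equation}\label{q}
q^W_t(w)=\|E_tw\|_W^2=\min_{v\in\mathcal N_t}\la W(w+v),w+v\ra .
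\end{equation}
It depends only on the restriction of $w$ to $(-\infty,t)$, and
\begin{equation}\label{cov}
q^W_{t+h}(w)=q_t^{W_h}(S_hw).
\end{equation}
The minimizer in \eqref{q} is found by inverting the compression of $W$ to $\mathcal N_t$. Hence $q_t^W(w)$ is a smooth function of $(W,w)$. By minimality, its derivative with respect to $W$ in a self-adjoint direction $V$ is $\la VE_tw,E_tw\ra$.

In the next two lemmas, the constants depend only on $\alpha$ and $\beta$.

\begin{lemma}\label{chol}
Let $J_1<\dots<J_N$ be intervals partitioning $\R$, and let $W$ and $\widetilde W$ lie between $\alpha I$ and $\beta I$. Then
\[
\sum_{i=1}^N\Big(\mu^{\widetilde W}_{\widetilde w}(J_i)^{1/2}-\mu^W_w(J_i)^{1/2}\Big)^2\le c\log^2(2N)\|\widetilde W-W\|^2\|w\|^2+c\|\widetilde w-w\|^2 .
\]
\end{lemma}

\begin{proof}
The projections $E(J_i)$ are mutually orthogonal, so the triangle inequality reduces the proof to $\widetilde w=w$. Let $V=\widetilde W-W$, and work with the inner product $\la\cdot,\cdot\ra_r$ and the spectral measure $E$ of $W+rV$, for $0\le r\le1$. Set $w_i=E(J_i)w$ and $D=(W+rV)^{-1}V$. By the formula for the derivative of $q_t$,
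\[
\frac d{dr}\|w_i\|_r^2=\Big\la Vw_i,\;w_i+2\sum_{k<i}w_k\Big\ra=\la w_i,E(J_i)D^\flat w\ra_r,
\]
where
\[
D^\flat=\sum_iE(J_i)DE(J_i)+2\sum_{k<i}E(J_i)DE(J_k).
\]
By halving the index set repeatedly, we write the sum over $k<i$ as a sum of $\lceil\log_2N\rceil$ operators, each of which is an orthogonal direct sum of blocks of $D$. Therefore $\|D^\flat\|_r\le c\log(2N)\|V\|$. For every $\delta>0$, the derivative of the vector $\big((\|w_i\|_r^2+\delta)^{1/2}\big)_i$ has Euclidean norm at most $\frac12\|D^\flat w\|_r$. We integrate in $r$ and let $\delta\to0$.
\end{proof}

Let $n_j=2^{2^j}$ and, for $0<L\le1$,
\[
\eta_j(L)^2=\sum_{i\ge j}4^i\,\omega(L/n_i)^2 .
\]
The integral of $\log(1/h)/h$ over $[1/n_i,1/n_{i-1}]$ is a fixed multiple of $4^i$. So \eqref{D} implies that the series converges. Consequently $\eta_j(L)\to0$ as $j\to\infty$ and, by dominated convergence, also as $L\to0$ for fixed $j$.

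\begin{lemma}\label{ac}
Let $W$ be as in Proposition~\ref{fact}, let $w\in H^1$, and let $\mathcal J$ be an interval of length $L\le1$. Then $\mu_w^W$ has a density $f$ on $\mathcal J$. If $f_j$ is obtained by averaging $f$ over each of the $n_j$ equal subintervals of $\mathcal J$, then
\begin{equation}\label{L1}
\|f-f_j\|_{L^1(\mathcal J)}\le c\|w\|\Big(\eta_j(L)\|w\|+\frac L{n_j}\|w'\|\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $\mu=\mu_w^W$, and define $f_i=\mu(J)/|J|$ on each of the $n_i$ cells $J$ of level $i$. A cell $K$ of level $i$ contains $n_i$ cells of level $i+1$. Let $g\le\sqrt{f_i}$ be the mean of $\sqrt{f_{i+1}}$ on $K$. Then
\begin{align*}
\int_K\big(\sqrt{f_{i+1}}-\sqrt{f_i}\big)^2&=2|K|\big(f_i-g\sqrt{f_i}\big)\le2|K|(f_i-g^2)\\
&=\frac1{n_i}\sum_{J,J'\subset K}\big(\mu(J')^{1/2}-\mu(J)^{1/2}\big)^2,
\end{align*}
where $J$ and $J'$ are cells of level $i+1$. Here $J'=J+h$, and $h$ takes fewer than $2n_i$ values, all with $|h|\le L/n_i$. By \eqref{cov}, $\mu(J+h)=\mu^{W_h}_{S_hw}(J)$. We sum over $K$ and apply Lemma~\ref{chol} for each $h$, with $N=n_{i+1}+2$. This gives
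\begin{equation}\label{hell}
\big\|\sqrt{f_{i+1}}-\sqrt{f_i}\big\|_{L^2(\mathcal J)}^2\le c\,4^i\omega(L/n_i)^2\|w\|^2+c\,(L/n_i)^2\|w'\|^2 .
\end{equation}

We now use the martingale property of $(f_i)$ to add these errors in squares. For $p>0$ let $\psi(x)=(x-p)^2/(x+p)$. For $x,x'\ge0$,
\[
\psi(x')-\psi(x)-\psi'(x)(x'-x)=\frac{4p^2(x'-x)^2}{(x+p)^2(x'+p)}\le8\big(\sqrt{x'}-\sqrt x\big)^2,
\]
because $p^2(x+x')\le(x+p)^2(x'+p)$. Take $p=f_j$, $x=f_i$ and $x'=f_{i+1}$, with $i\ge j$. Cells on which $f_j=0$ can be ignored, since all later $f_i$ vanish there. The term $\psi'(x)(x'-x)$ has integral zero on each cell of level $i$. By the Cauchy--Schwarz inequality, for $k>j$,
\[
\|f_k-f_j\|_{L^1}^2\le2\mu(\mathcal J)\int_{\mathcal J}\frac{(f_k-f_j)^2}{f_k+f_j}\le16\mu(\mathcal J)\sum_{i\ge j}\big\|\sqrt{f_{i+1}}-\sqrt{f_i}\big\|_{L^2}^2 .
\]
By \eqref{hell}, $(f_k)$ converges in $L^1(\mathcal J)$ to a function $f$ satisfying \eqref{L1}. The measures $f\,dt$ and $\mu$ agree on all cells, hence on $\mathcal J$.
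\end{proof}

\begin{proof}[Proof of Proposition~\ref{fact}]
Since $H^1$ is dense, Lemma~\ref{ac} shows that $E$ is absolutely continuous. By the spectral theorem, there are a measurable field of Hilbert spaces $Z_t$ and a unitary map
\[
X:(\mathcal U,\la\cdot,\cdot\ra_W)\longrightarrow\int_\R^\oplus Z_t\,dt\qquad\text{with}\quad XE(J)=\one_JX .
\]
It remains to prove that $\dim Z_t=\dim U$ for almost every $t$. For $w_1,\dots,w_k\in H^1$, let $\Gamma(t)$ be the Gram matrix of the vectors $(Xw_i)(t)$. It is the density of the matrix measure $(\la E(\cdot)w_i,w_l\ra_W)_{i,l}$. By polarization, \eqref{L1} controls the distance from $\Gamma$ to its cell averages $\Gamma_j$.

\smallskip
\textbf{Step 1: $\dim Z_t\ge\dim U$.}
Let $a_1,\dots,a_k$ be orthonormal in $U$, let $\mathcal J=[t_0,t_0+L)$, and set
\[
\varphi(t)=L^{-1/2}e^{-|t-t_0-L|/L},\qquad w_i=\varphi\,a_i .
\]
Then $\|\varphi\|_{L^2}=L\|\varphi'\|_{L^2}=1$, so that
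\begin{equation}\label{gram}
\int_{\mathcal J}\|\Gamma-\Gamma_j\|\,dt\le c_k\big(\eta_j(L)+1/n_j\big).
\end{equation}
Let $w=\varphi a$ with $\|a\|=1$, and let $[t,t+\delta)$ be a cell of level $j$, so that $\delta=L/n_j$. On $(-\infty,t)$ we have $S_\delta w=e^{1/n_j}w$. Also $W_\delta\ge(1-\omega(\delta)/\alpha)W$. If $L$ is small enough, depending on $j$, then \eqref{cov} gives
\[
q^W_{t+\delta}(w)\ge e^{2/n_j}\big(1-\omega(\delta)/\alpha\big)q^W_t(w)\ge(1+1/n_j)\,q^W_t(w).
\]
Moreover $q_t^W(w)\ge\alpha\int_{-\infty}^{t_0}\varphi^2=\alpha/(2e^2)=:c_0$. Hence $\Gamma_j\ge(c_0/L)I$ on $\mathcal J$.

Choose first $j$ and then $L_0$ so that, for $L\le L_0$, this bound holds and the right-hand side of \eqref{gram} is at most $c_0/2$. Wherever $\dim Z_t<k$, the matrix $\Gamma(t)$ is singular, and so $\|\Gamma(t)-\Gamma_j(t)\|\ge c_0/L$. Thus the set $\{t:\dim Z_t<k\}$ fills at most half of every interval of length at most $L_0$. By Lebesgue's density theorem, it is a null set. This holds for every finite $k\le\dim U$.

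\smallskip
\textbf{Step 2: $\dim Z_t\le\dim U$ if $h\mapsto W_h$ is $C^1$ in norm.}
We may assume $m=\dim U<\infty$. Let $\dot W$ be the derivative of $W_h$ at $0$. Then $W$ is an isomorphism of $H^1$, and $(Ww)'=Ww'+\dot Ww$. By \eqref{cov}, $t\mapsto q_t^W(w)$ is $C^1$ for $w\in H^1$. Its derivative $d_t(w)$ is a nonnegative quadratic form on $H^1$. We claim that the kernel of $d_t$ has codimension at most $m$. By \eqref{cov}, it suffices to treat $t=0$.

Let $H^1_+$ and $H^1_-$ consist of the functions of $H^1$ supported in $[0,\infty)$ and in $(-\infty,0]$, respectively. If $w\in H^1_+$, then $q_t^W(w)=0$ for $t\le0$. If $w\in W^{-1}H^1_-$, then $w$ is $W$-orthogonal to $\mathcal N_0$, and $q_t^W(w)$ is constant for $t\ge0$. So the kernel of $d_0$ contains $H^1_++W^{-1}H^1_-$. The codimension of this space equals that of the range of
\[
\mathcal R_W:H^1_+\to H^1(0,\infty;U),\qquad\mathcal R_Wv=(Wv)|_{(0,\infty)} .
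\]
For $v\in H^1_+$,
\[
\la Wv,v\ra\ge\alpha\|v\|^2,\qquad\la(Wv)',v'\ra\ge\alpha\|v'\|^2-\|\dot W\|\,\|v\|\,\|v'\| .
\]
Both inner products involve only $(0,\infty)$. Hence $\mathcal R_W$ is bounded below. The same is true along the segment from $I$ to $W$. By the stability of the semi-Fredholm index, the range of $\mathcal R_W$ has the same codimension as the range of $\mathcal R_I$, which is $m$. This proves the claim.

Consequently $\det\Gamma=0$ almost everywhere, for any $m+1$ functions in $H^1$. For almost every $t$, the values $(Xw)(t)$, with $w$ in a countable dense subset of $H^1$, span a dense subspace of $Z_t$. Hence $\dim Z_t\le m$.

\smallskip
\textbf{Step 3: conclusion.}
For general $W$, the operators $W^{(n)}=n\int_0^{1/n}W_h\,dh$ satisfy the assumption of Step 2. They have the same $\alpha$, $\beta$ and $\omega$, and they converge to $W$ in norm. Fix $m+1$ functions in $H^1$. The cell averages of the corresponding matrices $\Gamma^{(n)}$ converge to those of $\Gamma$. Since \eqref{L1} is uniform in $n$, we get $\Gamma^{(n)}\to\Gamma$ in $L^1_{\rm loc}$. So $\det\Gamma=0$ almost everywhere, and again $\dim Z_t\le m$.

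We may now identify $Z_t$ with $U$ in a measurable way. Then $X$ is an invertible operator on $\mathcal U$ with $X^*X=W$. As $\mathcal N_t$ is the range of $E((t,\infty))$, we have $X\mathcal N_t=\mathcal N_t$ for all $t$. If $W_\theta=W$, then $S_\theta$ is unitary for $\la\cdot,\cdot\ra_W$ and $S_\theta E(J+\theta)=E(J)S_\theta$. Replacing $X$ by $S_{-k\theta}XS_{k\theta}$ on the range of $E([k\theta,(k+1)\theta))$, for each $k\in\mathbb Z$, makes it periodic.
\end{proof}

\subsection{An operator with singular spectral measure}

\begin{proposition}\label{sing}
Let $U=\R$, and let $\omega$ be a modulus for which \eqref{D} fails. There is a self-adjoint operator $W$ on $L^2(\R)$ such that:
\begin{itemize}
\item[(i)] $\|W-I\|\le\frac18$, $W_{2\pi}=W$, and $\operatorname{supp}Ww\subset\operatorname{supp}w+[-\frac14,\frac14]$ for all $w$;
\item[(ii)] $\|W_h-W\|\le c\,\omega(h)$ for $0\le h\le1$;
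\item[(iii)] $\mu_w^W$ is singular for every $w\in L^2(\R)$.
\end{itemize}
\end{proposition}

If $W=X^*X$ with $X$ and $X^{-1}$ causal, then \eqref{q} gives
\begin{equation}\label{density}
\mu^W_w=\|(Xw)(t)\|^2\,dt .
\end{equation}
So the operator of Proposition~\ref{sing} has no such factorization.

\begin{proof}
In this proof, the subscripts $i,j,k,n$ are indices, not translations.

\smallskip
\textbf{Step 1: parameters.}
For $j\ge1$ let $\lambda_j=2^{4^j}$, $h_j=\lambda_j^{-2}$ and $\Delta_j=\omega(h_j)-\omega(h_{j+1})$. Note that $\lambda_{j+1}=\lambda_j^4$. Since \eqref{D} fails, the sequence $(4^j\omega(h_j))$ is not square summable. Since
\[
4^j\omega(h_j)=\sum_{i\ge j}4^{j-i}\,4^i\Delta_i,
\]
Young's inequality shows that $(4^j\Delta_j)$ is not square summable either.

Fix a large integer $j_*$. Let $\kappa_j=\min(4^j\Delta_j,1/6)$ if $j\ge j_*$ and this number is at least $2^{-j}$, and let $\kappa_j=0$ otherwise. With $\varepsilon_j=4^{-j}\kappa_j$, we have
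\begin{equation}\label{param}
\sum_j\kappa_j^2=\infty,\qquad\sum_{i\ge j}\varepsilon_i\le\omega(h_j),\qquad\lambda_j\varepsilon_j\ge1\ \text{ if }\kappa_j\ne0 .
\end{equation}

\textbf{Step 2: construction.}
Define the causal convolution operators
\[
(K_jw)(t)=\frac{4\kappa_j}{\log\lambda_j}\int_{\lambda_j^{-3/4}}^{\lambda_j^{-1/2}}w(t-r)\,\frac{dr}r .
\]
Their Fourier multipliers $m_j$ satisfy
\begin{equation}\label{symbol}
\begin{gathered}
|m_j|\le\kappa_j,\qquad|m_j(\tau)-\kappa_j|\le c|\tau|\lambda_j^{-1/2},\\
|m_j(\tau)|\le c\lambda_j^{3/4}/|\tau|,\qquad|\operatorname{Im}m_j|\le c\,\varepsilon_j .
\end{gathered}
\end{equation}
The third bound follows by integration by parts. The fourth holds because the integrals of $\sin r/r$ over intervals are uniformly bounded. Let $g_j$ be multiplication by $\sqrt2\cos\lambda_jt$, and set
\[
\Theta_j=g_jK_j-K_jg_j,\qquad X_j=\sum_{k=0}^{4^j}\frac{\Theta_j^k}{k!},\qquad Y_n=X_n\cdots X_1,\qquad W^{(n)}=Y_n^*Y_n .
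\]
We have $\|\Theta_j\|\le\frac12$. Hence $\|X_j-I\|<1$, so that $X_j$ and $X_j^{-1}$ are causal, and $\|X_j-e^{\Theta_j}\|\le1/\lambda_j$. By \eqref{symbol}, the operator
\[
\Theta_j+\Theta_j^*=g_j(K_j-K_j^*)-(K_j-K_j^*)g_j
\]
has norm at most $c\,\varepsilon_j$. Differentiating $\|e^{r\Theta_j}w\|^2$ in $r$ and using \eqref{param}, we obtain
\[
\|X_j^*X_j-I\|\le c\,\varepsilon_j .
\]
(If $\kappa_j=0$, then $X_j=I$.) For $j_*$ large, all products $X_n\cdots X_j$ therefore have norm at most $2$, and $\|W^{(n)}-W^{(n-1)}\|\le c\,\varepsilon_n$. So $W^{(n)}$ converges in norm to an operator $W$ with $\|W-I\|\le\frac18$.

Each $X_j$ commutes with $S_{2\pi}$ and moves supports forward by at most $4^j\lambda_j^{-1/2}$. For $j_*$ large, the sum of these numbers over $j\ge j_*$ is at most $\frac14$. This proves (i).

\smallskip
\textbf{Step 3: modulus of continuity.}
We have $\|S_hX_jS_{-h}-X_j\|\le c\lambda_jh$. Let $h_j\le h<h_{j-1}$, and let $i$ be the largest index less than $j$ with $\kappa_i\ne0$. Comparing $W$ with $W^{(j-1)}$, we get
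\[
\|W_h-W\|\le c\,\omega(h_j)+c\lambda_ih,
\]
where the last term is absent if there is no such $i$. Now $\omega(h_j)\le\omega(h)$. By \eqref{param} and concavity,
$\lambda_i\le\varepsilon_i/h_i\le\omega(h_i)/h_i\le\omega(h)/h$.
This proves (ii) for $h<h_1$, and the case $h\ge h_1$ is trivial.

\smallskip
\textbf{Step 4: action on slowly varying functions.}
For $v\in H^1$ let $\delta_j(v)=\lambda_j^{-1/4}\|v\|+\lambda_j^{-1/2}\|v'\|$. By \eqref{symbol},
\[
\|K_jv-\kappa_jv\|+\|K_j(v\cos\lambda t)\|\le c\,\delta_j(v)\qquad\text{for }\lambda\ge\lambda_j .
\]
For the second term, use $|m_j(\tau\pm\lambda)|\le c\lambda_j^{-1/4}$ when $|\tau|\le\lambda_j/2$, and $|m_j(\tau\pm\lambda)|\le2|\tau|/\lambda_j$ otherwise. Since $g_j^2=1+\cos2\lambda_jt$, it follows that
\[
\Theta_jv=\kappa_jg_jv+O(\delta_j(v)),\qquad\Theta_j(g_jv)=-\kappa_jv+O(\delta_j(v)).
\]
Thus $z(r)=\cos(r\kappa_j)v+\sin(r\kappa_j)g_jv$ solves $z'=\Theta_jz+O(\delta_j(v))$. Duhamel's formula gives
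\begin{equation}\label{rot}
\|X_jv-p_jv\|\le c\,\delta_j(v),\qquad p_j(t)=\cos\kappa_j+\sqrt2\sin\kappa_j\cos\lambda_jt .
\end{equation}

Fix $w\in H^1$ with $\|w\|_{H^1}\le1$, and fix $i\ge1$. Let $v_i=Y_iw$, and let $v_j=p_jv_{j-1}$ for $j>i$. The first estimate of Step 3 gives $\|v_i'\|\le c\lambda_i$. Since $|p_j|\le2$ and $|p_j'|\le\lambda_j$, induction gives $\|v_j\|\le c2^j$ and $\|v_j'\|\le c2^j\lambda_j$. Hence $\delta_j(v_{j-1})\le c2^j\lambda_j^{-1/4}$. Summing the errors in \eqref{rot}, we obtain, for all $n>i$,
\begin{equation}\label{approx}
\Big\|Y_nw-v_i\prod_{i<j\le n}p_j\Big\|\le c\sum_{j>i}2^j\lambda_j^{-1/4}=:\gamma_i,\qquad\gamma_i\to0\ \text{ as }i\to\infty .
\end{equation}

\textbf{Step 5: singularity.}
We use Zygmund's argument for Riesz products \cite[Chapter V]{Z}. With $a_j=\sin(2\kappa_j)/\sqrt2$, we have $\sum a_j^2=\infty$ and
\[
p_j^2=1+2a_j\cos\lambda_jt+\sin^2\kappa_j\cos2\lambda_jt .
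\]
A finite sum $\sum l_j\lambda_j$ with integers $|l_j|\le4$ vanishes only if all $l_j$ do. Hence the products $\prod_{i<j\le n}p_j^2$ have mean one, and by lacunarity each of their Fourier coefficients is eventually constant in $n$. They converge vaguely to a periodic measure $\sigma_i$. Under $\sigma_i$, normalized on a period, $\cos\lambda_jt$ has mean $a_j$, and $\cos\lambda_jt\cos\lambda_kt$ has mean $a_ja_k$, for distinct $j,k>i$. So the bounded functions $\cos\lambda_jt-a_j$ are orthogonal in $L^2(\sigma_i)$.

Choose $b_j\ge0$ with $\sum b_j^2<\infty$ and $\sum a_jb_j=\infty$. On a period, $\sum_{j>i}b_j\cos\lambda_jt$ converges in $L^2(dt)$, while $\sum_{j>i}b_j(\cos\lambda_jt-a_j)$ converges in $L^2(\sigma_i)$. Along a subsequence, the partial sums of the first series thus converge Lebesgue almost everywhere, and tend to $+\infty$ $\sigma_i$-almost everywhere. So $\sigma_i$ is singular.

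By \eqref{density} and \eqref{q}, the measures $|Y_nw|^2dt$ converge vaguely to $\mu_w^W$. Since $v_i$ is continuous, the measures $v_i^2\prod_{i<j\le n}p_j^2\,dt$ converge vaguely to $v_i^2\sigma_i$. Total variation is lower semicontinuous, so \eqref{approx} gives
\[
\|\mu_w^W-v_i^2\sigma_i\|_{\rm TV}\le\gamma_i(4+\gamma_i).
\]
Letting $i\to\infty$, we see that $\mu_w^W$ is singular. Finally, $w\mapsto\mu_w^W$ is continuous from $L^2(\R)$ to the total variation norm, and (iii) follows by density.
\end{proof}

\section{Proofs of the main results}\label{proofs}

\subsection{Proof of Theorem~\ref{thm1}}

We treat both cases together. Let $P=P^T$, with $T<\infty$ and $\mathcal J=[0,T]$ in case (i), and with $T=\infty$ and $\mathcal J=\R$ in case (ii).

\smallskip
\textbf{Step 1: a stable problem with the same value operator.}
Choose $\gamma>0$ with $Me^{-\gamma\theta}\le\frac12$. Let $w\in\mathcal U$ vanish near $-\infty$, and let $(y,u)$ be the trajectory with $u(t)=e^{\gamma t}w(t)$ that vanishes near $-\infty$. Put $(\Phi w)(t)=z(t)=e^{-\gamma t}y(t)$. Let $J_k=[k\theta,(k+1)\theta]$ and $\|z\|_*^2=\sum_{k\in\mathbb Z}\sup_{J_k}\|z\|^2$. By \eqref{wp},
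\[
\|z((k+1)\theta)\|\le\tfrac12\|z(k\theta)\|+c\|w\|_{L^2(J_k)},\qquad\sup_{J_k}\|z\|\le c\|z(k\theta)\|+c\|w\|_{L^2(J_k)} .
\]
By $(H_\omega)$, the function $S_h\Phi w-\Phi S_hw$ satisfies the same inequalities, with $\|w\|_{L^2(J_k)}$ replaced by $\omega(h)\big(\|z(k\theta+h)\|+\|S_hw\|_{L^2(J_k)}\big)$. Therefore
\begin{equation}\label{Phi}
\|\Phi w\|_*\le c\|w\|,\qquad\|S_h\Phi w-\Phi S_hw\|_*\le c\,\omega(h)\|w\|\quad(0\le h\le1).
\end{equation}
So $\Phi$ extends to $\mathcal U$, and each $w\in\mathcal U$ determines a trajectory on $\R$.

Let $\chi=1$ in case (ii), and $\chi(t)=\max(0,\min(1,t+1))$ in case (i). Define
\begin{gather*}
G(t)=\chi(t)\big(\one_{t<T}\,C^*(t)C(t)+2\gamma P(t)\big),\\
\la Ww,w\ra=\int_\R\big(\la Qw,w\ra+\la G\,\Phi w,\Phi w\ra\big)\,dt .
\end{gather*}
The function $G$ is bounded and nonnegative. By $(H_\omega)$ and Lemma~\ref{val}(iii),
\[
\sup_k\int_{J_k}\|G(t+h)-G(t)\|\,dt\le c\,\omega(h),
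\]
the jump at $T$ contributing $O(h)$. With \eqref{Phi}, this shows that $W$ is bounded, that $W\ge\varepsilon I$, and that $\|W_h-W\|\le c\,\omega(|h|)$ for $|h|\le1$. Proposition~\ref{fact} provides a causal factor $X$, which is periodic in case (ii).

\smallskip
\textbf{Step 2: identification of the dissipation measure.}
Let $\nu$ be the dissipation measure of the trajectory determined by $w\in\mathcal U$. The continuous function $p=\la Py,y\ra$ satisfies $dp=d\nu-\ell^Tdt$, and $e^{-2\gamma t}p(t)\to0$ as $t\to\infty$ by \eqref{Phi}. Integrating $d(e^{-2\gamma r}p)$ over $[t,\infty)$, for $t\in\mathcal J$, we get
\[
\int_t^\infty\big(\la Qw,w\ra+\la Gz,z\ra\big)dr=\la P(t)z(t),z(t)\ra+\int_t^\infty e^{-2\gamma r}d\nu(r).
\]
Changing $w$ after time $t$ does not affect $z$ on $(-\infty,t]$. The last integral is nonnegative. It vanishes for the optimal continuation, which again corresponds to an element of $\mathcal U$. Hence
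\[
q_t^W(w)=\la Ww,w\ra-\int_t^\infty e^{-2\gamma r}d\nu(r).
\]
By \eqref{density},
\begin{equation}\label{nu}
d\nu=e^{2\gamma t}\|(Xw)(t)\|^2dt\quad\text{on }\mathcal J .
\end{equation}

\textbf{Step 3: the feedback.}
Given a trajectory $(y,u)$ on $[s,t]\subset\mathcal J$, define
\[
w(r)=e^{-\gamma r}\one_{[s,t]}(r)\big(u(r)-u^T_{s,y(s)}(r)\big),\qquad\zeta(r)=e^{\gamma r}(Xw)(r)\quad(s\le r\le t).
\]
By Lemma~\ref{val}(iv), subtracting the optimal trajectory does not change the dissipation measure. So \eqref{nu} gives $d\nu=\|\zeta\|^2dr$ on $[s,t]$. This is \eqref{ric}. It also shows that $\zeta=0$ exactly for the optimal trajectories.

Since $X$ and $X^{-1}$ are causal, their compressions to $L^2(s,t;U)$ are inverse to each other. This gives condition (b) of Definition~\ref{defric}. Condition (a) for a restriction to $[s,r]$ follows from causality. For a restriction to $[r,t]$, write the trajectory as the sum of one that is optimal on $[r,t]$ and one that vanishes on $[s,r]$. For the first, the signals defined from $s$ and from $r$ both vanish on $[r,t]$, because $\nu([r,t])=0$. For the second, the two definitions use the same $w$. So the feedback is admissible. It is periodic when $X$ is.

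\smallskip
\textbf{Step 4: uniqueness.}
This step does not use \eqref{D}. If $\widetilde P$ is a solution on $[0,T]$ with $\widetilde P(T)=0$, then
\[
\int_s^T\ell=\la\widetilde P(s)y(s),y(s)\ra+\int_s^T\|\zeta\|^2 .
\]
Since $\zeta=0$ can be achieved from any initial state, $\widetilde P=P^T$.

Let now $\widetilde P$ be a solution on $\R$. Apply \eqref{ric} on $[s,t]$, first to the closed-loop trajectory issued from $x$ and then to the optimal trajectory $y=y^\infty_{s,x}$. We get
\[
\la P^t(s)x,x\ra\le\la\widetilde P(s)x,x\ra\le\la P_\theta(s)x,x\ra+\la\widetilde P(t)y(t),y(t)\ra .
\]
Letting $t\to\infty$ and using Lemma~\ref{val}(ii), we find $\widetilde P=P_\theta$. \qed

\subsection{Proof of Theorem~\ref{thm2}}

For $u\in L^2(\R)$, define $R_tu\in H$ by $(R_tu)(\xi)=u(t-\xi)$. Then $y(t)=R_tu$ is a trajectory of \eqref{transport} on $\R$, and every trajectory on a compact interval is the restriction of one of this form.

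Let $W$ be given by Proposition~\ref{sing}, and let $V=W-I$. Let $\chi=2\cdot\one_{(1/4,3/4)}$, acting on $H$ by multiplication. Define
\[
G(t)=I+R_tVR_t^*\,\chi+\chi\,R_tVR_t^*,\qquad C(t)=G(t)^{1/2}.
\]
We have $\|G(t)-I\|\le\frac12$. Since $R_t=R_0S_t$, the function $G$ is $2\pi$-periodic with modulus of continuity $O(\omega)$. The square root is Lipschitz on operators bounded below by $\frac12I$, so the same holds for $C$. As \eqref{transport} is autonomous, $(H_\omega)$ holds. The system is detectable because $C(t)\ge\frac12I$. It is stabilizable because the zero control brings the state to rest in time $1$.

By Proposition~\ref{sing}(i), the function $V(\chi(t-\cdot)u)$ is supported in $[t-1,t]$. Hence
\[
\la R_tVR_t^*\chi R_tu,R_tu\ra=\la V(\chi(t-\cdot)u),\one_{(t-1,t)}u\ra=\la\chi(t-\cdot)u,Vu\ra .
\]
Since $\int\chi=1$ and $\int_\R\|R_tu\|^2dt=\|u\|^2$, integration in $t$ gives
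\[
\int_\R\ell\,dt=2\|u\|^2+2\la Vu,u\ra=2\la Wu,u\ra .
\]
Minimizing over the values of $u$ after time $t$, we obtain
\[
2q_t^W(u)=\int_{-\infty}^t\ell\,dr+\la P_\theta(t)y(t),y(t)\ra .
\]
Thus $\nu=2\mu_u^W$, and (i) follows from Proposition~\ref{sing}(iii).

Suppose that an admissible feedback on $[s,t]$, with $s<t$, has the optimal trajectories as closed-loop trajectories. For $v\in L^2(s,t)$, let $\nu_v$ be the dissipation measure of the trajectory with $y(s)=0$ and $\zeta=v$. By the open mapping theorem, $\nu_v([s,t])\le c\|v\|^2$. Let $J\subset[s,t]$ be an interval. The trajectory with signal $v-\one_Jv$ is optimal on $J$, so Lemma~\ref{val}(iv) gives
\[
\nu_v(J)=\nu_{\one_Jv}(J)\le c\int_J|v|^2 .
\]
Hence $\nu_v$ is absolutely continuous, and $\nu_v=0$ by (i). Every trajectory with $y(s)=0$ would then be optimal on $[s,t]$, whereas only the one with $u=0$ is. This proves (ii).

Finally, a solution of the Riccati equation on $\R$ would equal $P_\theta$, by Step 4 of the previous proof. By \eqref{ric} and Lemma~\ref{val}(iv), its feedback would contradict (ii). This proves (iii). \qed

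\subsection{Proof of Theorem~\ref{thm3}}

The estimate \eqref{Pconv} is part of Lemma~\ref{val}. For $s\le T\le\infty$, define $r^T(s)\in H$ by
\[
\la r^T(s),x\ra=-\int_s^T\la Cy_d,Cy^T_{s,x}\ra\,dt .
\]
By \eqref{decay}, these vectors are uniformly bounded, and $r_\theta=r^\infty$ is periodic. Let $T<\infty$. For the quadratic form $\int_s^T\ell$, optimal trajectories are orthogonal to trajectories starting from $0$. So the value function of the tracking problem on $[s,T]$ is $\la P^T(s)x,x\ra+2\la r^T(s),x\ra$, up to a term independent of $x$. By the same orthogonality,
\[
\int_s^T\|C(y^\infty_{s,x}-y^T_{s,x})\|^2dt\le\la(P_\theta(s)-P^T(s))x,x\ra .
\]
With \eqref{Pconv}, \eqref{decay} and the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{rconv}
\|P^T(s)-P_\theta(s)\|+\|r^T(s)-r_\theta(s)\|\le c\,e^{-\rho(T-s)/2}.
\end{equation}

Consider the tracking problem on $[0,\theta]$ with initial state $x$ and terminal cost $\la\Pi y(\theta),y(\theta)\ra+2\la r,y(\theta)\ra$, where $\Pi\in\Sigma^+(H)$. Its cost is quadratic and uniformly coercive in $u$. Hence its optimal control is affine in $x$, with coefficients that are Lipschitz in $(\Pi,r)$ on bounded sets.

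Take $(\Pi,r)=(P_\theta(0),r_\theta(0))$, and call the terminal cost $\mathcal V$. Letting $T\to\infty$ in the dynamic programming principle shows that the value of this problem is $\mathcal V(x)+c_*$, for a real number $c_*$. Its optimal terminal state is $Fx+f$, where $Fx=y^\infty_{0,x}(\theta)$. By \eqref{decay}, the spectral radius of $F$ is less than $1$, so $x\mapsto Fx+f$ has a unique fixed point. Every periodic trajectory therefore costs at least $c_*$ per period, with equality only for the minimizer issued from that fixed point. This is the unique solution $(y_\theta,u_\theta)$ of $(Per)_\theta$.

On each period $[k\theta,(k+1)\theta]\subset[0,T]$, the pair $(y^T,u^T)$ solves the one-period problem with $(\Pi,r)=(P^T,r^T)((k+1)\theta)$. By \eqref{rconv}, the difference $(y^T-y_\theta,u^T-u_\theta)$ is, on that period, the sum of two trajectories. The first is the optimal trajectory of \eqref{value} issued from $y^T(k\theta)-y_\theta(0)$. The second starts from $0$ and has a control of norm at most $c\,e^{-\rho(T-k\theta)/2}$. Iterating and using \eqref{decay}, we find, for $k\theta\le T$,
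\begin{align*}
\|y^T(k\theta)-y_\theta(0)\|&\le c\,e^{-\rho k\theta}+c\sum_{0\le l<k}e^{-\rho(k-l)\theta}e^{-\rho(T-l\theta)/2}\\
&\le c\big(e^{-\rho k\theta}+e^{-\rho(T-k\theta)/2}\big).
\end{align*}
The same decomposition gives this bound for the state, and for the $L^2$ norm of the control, on each complete period. On the last, incomplete period, both are bounded independently of $T$. This proves \eqref{turnpike}. \qed

\section{Further comments}\label{comments}

\subsection{Hyperbolic equations with a time-dependent principal part}
Assumption $(H_\omega)$ allows time-dependent diffusion coefficients, and lower-order terms of hyperbolic equations that act boundedly on the state space. It is not suited to a time-dependent propagation speed, because a time shift then moves the characteristics. We do not know whether Theorem~\ref{thm1} holds for such equations with smooth coefficients.

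\subsection{Local observations}
Condition \eqref{D} is sharp for the class of all well-posed systems. It is not necessary for each individual system, as bounded control operators show. The observation in Theorem~\ref{thm2} is nonlocal in space. Whether a singular dissipation measure can occur for a multidimensional wave equation in which $C(t)$ is multiplication by a continuous function remains open.

\end{document}
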